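\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newcommand{\bw}{\mathbf{w}_0}
\newcommand{\hw}{\hat{w}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Short proofs of existence and of a uniqueness criterion for a
semi-discrete city model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two theorems of Achdou, Carlier, Petit and Tonon on
their city model with noise level $\sigma>0$: an equilibrium exists, and it is
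unique if labour demands are strongly decreasing and the weight $\theta$ of
consumption in utility is below an explicit threshold. Uniqueness comes from
comparing two equilibria at a single firm, with no Jacobian estimate and no
continuation, and our threshold is at least as large as theirs. A variant
removes the extra assumption on demands when $\theta\le w_0/(w_0+\sigma)$, where
$w_0$ is the outside wage. No larger bound depending only on $w_0$ and $\sigma$
is valid.
\end{abstract}

\textbf{Keywords:} spatial equilibria, uniqueness, gross substitutes.

\smallskip

\textbf{MS Classification: 91B72, 91B50.}

\section{Introduction}\label{sec-intro}

An equilibrium model of a city gives unambiguous predictions only when its
equilibrium is unique. This is delicate when workers choose both their job and
their home, because a change in wages then acts twice on the supply of labour:
residents change employer, and the population itself moves.

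\smallskip

Achdou, Carlier, Petit and Tonon \cite{ACPT} studied a model of this kind, with
$N$ firms, a continuum of residential locations and a logit choice of employer.
Their main results are the existence of an equilibrium
\cite[Theorem 3.2]{ACPT} and, for $C^2$ production functions with negative
second derivative, its uniqueness when the weight $\theta$ of consumption in
utility is at most an explicit $\theta_0$ \cite[Theorem 3.3]{ACPT}. For
existence, they solve a convex problem for each distribution of residents, show
that the minimizer is weakly $*$ continuous in this distribution, and apply
Brouwer's theorem. For uniqueness, they estimate the Jacobian matrix of the
equilibrium system, and then use the implicit function theorem and a
continuation argument starting from $\theta=0$. We know of no other proof in the
literature. The continuation could be replaced by a global univalence theorem of
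Gale and Nikaid\^o \cite{GN}, but the Jacobian estimate would remain.

\smallskip

The purpose of this note is to prove both theorems, in full, more directly. We
obtain existence by applying Brouwer's theorem to an explicit map, so that no
family of minimizers has to be constructed or shown to be continuous. For
uniqueness, we take two equilibria and use only one of the $N$ equations, that
of the firm whose wage differs most. The equilibrium system is never
differentiated. The argument needs only a lower bound on the rate at which
labour demands decrease, and it multiplies by $N$ the admissible range of
$\theta/(1-\theta)$. Two complements, not needed for these proofs, follow from
the same idea. The first is that, under the general assumptions alone,
uniqueness holds for $\theta\le w_0/(w_0+\sigma)$, where $w_0$ is the outside
wage and $\sigma>0$ the noise level, whereas for every larger $\theta<1$ some
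city has two equilibria. The second is a treatment of the teleworking model of
\cite{ACPT}, with uniqueness for strongly monotone demands and small $\theta$.
We do not revisit the case $\sigma=0$.

\smallskip

Several ingredients are borrowed. The a priori bounds on wages, and the convex
function from which they come, are those of \cite[Lemma 3.1]{ACPT}; we reprove
what we use. The fixed-point map is the usual one for the variational
inequalities of Hartman and Stampacchia \cite{HS}, see \cite[Chapter I]{KS}.
Looking at the price which has changed most is the classical way to prove
uniqueness under gross substitutability, see Arrow, Block and Hurwicz
\cite{ABH}. Related comparisons for discrete choice models are made by Berry,
Gandhi and Haile \cite{BGH} and by Bhattacharya and Makiranta \cite{BM}. Here
jobs need not be gross substitutes, because the population moves, and our
contribution is the control of this effect. In the first complement, we also
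order equilibria by their utility level. Working with this level is customary
for a closed city, see Wheaton \cite{Wheaton}, and Lanzara and Santacesaria
\cite{LS} for another semi-discrete model.

\smallskip

Section \ref{sec-model} recalls the model. The two theorems of \cite{ACPT} are
proved in paragraphs \ref{par-exist} and \ref{par-uniq}, and the complements in
paragraph \ref{par-free} and section \ref{sec-tele}. The appendix compares the
two uniqueness conditions and gives the example with two equilibria.

\section{The model}\label{sec-model}

\subsection{Setting and assumptions}\label{assum}

The assumptions are those of \cite[paragraph 2.1]{ACPT}. The city is a compact
set $X\subset\R^d$ of positive Lebesgue measure. It hosts $N\ge1$ firms and a
unit mass of workers.

\smallskip

\textbf{Firms.} The production function $f_i:\R_+\to\R_+$ of firm $i$ is
continuous, increasing and strictly concave, it is $C^1$ on $(0,+\infty)$, and
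\[
f_i(0)=0,\qquad f_i(+\infty)=+\infty,\qquad f_i'(0^+)=+\infty,\qquad
f_i'(+\infty)=0 .
\]
At a wage $s>0$, its profit and its labour demand are
\[
\pi_i(s):=\max_{l\ge0}\,\{f_i(l)-sl\},\qquad L_i(s):=(f_i')^{-1}(s)=-\pi_i'(s).
\]
Thus $L_i$ is positive, continuous and strictly decreasing, and $\pi_i$ is
nonnegative, convex and strictly decreasing. Since $f_i$ is unbounded,
$\pi_i(0^+)=+\infty$.

\smallskip

\textbf{Choice of a job.} Commuting from $x$ to firm $i$ costs $c_i(x)$, where
$c_i\in C(X)$. The index $0$ stands for staying at home, with $c_0:=0$ and a
fixed wage $w_0>0$. Given a noise level $\sigma>0$ and wages
$w=(w_1,\dots,w_N)$, the revenue of a resident of $x$, and the probability that
this resident chooses $i\in\{0,\dots,N\}$, are
\begin{equation}\label{defR}
R(x,w):=\sigma\log\sum_{j=0}^N e^{(w_j-c_j(x))/\sigma},\qquad
p_i(x,w):=e^{(w_i-c_i(x)-R(x,w))/\sigma}.
\end{equation}
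The numbers $p_0,\dots,p_N$ are positive and sum to $1$. The function
$R(x,\cdot)$ is smooth and convex, with gradient $p:=(p_1,\dots,p_N)$, and
\begin{equation}\label{boundR}
0<R(x,w)-\max_{0\le j\le N}\,(w_j-c_j(x))\le\sigma\log(N+1).
\end{equation}
In particular, $R>w_0$.

\smallskip

\textbf{Choice of a home.} The utility of a consumption $C$ and a housing
surface $H$ is $C^\theta H^{1-\theta}$, with $\theta\in[0,1)$. A worker with
revenue $R$ consumes $\theta R$, and occupies a surface $1/\mu$ where the
density of residents is $\mu$. Utility is therefore the same throughout the city
when this density is
\begin{equation}\label{defmu}
\mu_w(x):=\frac{R(x,w)^\alpha}{Z(w)},\quad\text{where}\quad
Z(w):=\int_X R(y,w)^\alpha\dd y,\quad \alpha:=\frac{\theta}{1-\theta}.
\end{equation}

\subsection{Equilibria}

The mass of workers who choose $i\in\{0,\dots,N\}$ is
\[
S_i(w):=\int_X p_i(x,w)\,\mu_w(x)\dd x .
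\]
These functions of $w$ are continuous and sum to $1$. We write
$S(w):=(S_1(w),\dots,S_N(w))$ for labour supply and
$L(w):=(L_1(w_1),\dots,L_N(w_N))$ for labour demand. In this notation,
\cite[Definition 2.1]{ACPT} reads:

\begin{defi}\label{equidef}
A vector $w\in(0,+\infty)^N$ is an equilibrium if $L(w)=S(w)$.
\end{defi}

\section{Existence and uniqueness}\label{sec-exist}

\subsection{Existence of equilibria}\label{par-exist}

Let $M:=\max_i\|c_i\|_\infty$ and
\begin{equation}\label{defow}
\ow:=2M+\sum_{i=1}^N\pi_i(w_0)+\sigma\log(N+1)+w_0 .
\end{equation}
Fix any $\uw\in(0,\ow)$ such that $\pi_i(\uw)\ge\ow$ for all $i$, or
equivalently $\pi_i^{-1}([0,\ow])\subset[\uw,+\infty)$. These are the constants
of \cite[Lemma 3.1]{ACPT}. The cube $K:=[\uw,\ow]^N$ contains
$\bw:=(w_0,\dots,w_0)$, since $w_0<\ow$ and $\pi_i(w_0)<\ow$.

\begin{lem}\label{bounds}
If $w\in(0,+\infty)^N$ satisfies $(L(w)-S(w))\cdot(w-\bw)\ge0$, then $w$ lies in
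the interior of $K$.
\end{lem}

\begin{proof}
Keeping $w$ fixed, consider the convex function
\[
J(v):=\sum_{j=1}^N\pi_j(v_j)+\int_X R(x,v)\,\mu_w(x)\dd x,
\qquad v\in(0,+\infty)^N .
\]
Its gradient at $w$ is $S(w)-L(w)$, so the assumption gives $J(w)\le J(\bw)$.
With \eqref{boundR}, we get for every $i$
\[
\pi_i(w_i)+w_i-M<J(w)\le J(\bw)\le\ow-M .
\]
Hence $w_i<\ow$ and $\pi_i(w_i)<\ow\le\pi_i(\uw)$, that is, $\uw<w_i<\ow$.
\end{proof}

\begin{thm}\label{thexist}
Under the assumptions of paragraph \ref{assum}, an equilibrium exists, and every
equilibrium belongs to $[\uw,\ow]^N$.
\end{thm}

\begin{proof}
Let $P$ be the Euclidean projection onto $K$. The map
$w\mapsto P\big(w+L(w)-S(w)\big)$ is continuous from the compact convex set $K$
to itself, so it has a fixed point $w$ by Brouwer's theorem. By the
characterization of the projection,
\[
(L(w)-S(w))\cdot(w-v)\ge0\qquad\text{for all }v\in K .
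\]
Taking $v=\bw$, Lemma \ref{bounds} shows that $w$ is interior to $K$. The
inequality then forces $L(w)=S(w)$. The second assertion is immediate from Lemma
\ref{bounds}.
\end{proof}

\subsection{A regime of uniqueness}\label{par-uniq}

Suppose now that demands are strongly decreasing: for some $\nu>0$,
\begin{equation}\label{slope}
L_i(s)-L_i(s')\ge\nu\,(s'-s)\qquad
\text{for all $i$ and all }\uw\le s\le s'\le\ow .
\end{equation}
The idea is the following. If no wage changes by more than $t$, a firm which
raises its wage by $t$ loses no market share at any location. It can lose
workers only through the displacement of the population, and the displaced mass
is at most $\alpha t/w_0$. Its demand, however, falls by at least $\nu t$.

\begin{thm}\label{thuniq}
Under the assumptions of paragraph \ref{assum} and \eqref{slope}, there is
exactly one equilibrium whenever $\alpha\le w_0\nu$.

In particular, if each $f_i$ is $C^2$ with $f_i''<0$ on $(0,+\infty)$, there is
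exactly one equilibrium for every $\theta\in[0,\theta_0]$, where
\[
\theta_0:=\frac{\alpha_0}{1+\alpha_0},\qquad
\alpha_0:=\frac{w_0}{N}\,\min_{1\le i\le N}\ \min_{[\uw,\ow]}\pi_i'' .
\]
\end{thm}

\begin{proof}
Let $w\ne\hw$ be two equilibria; both lie in $K$. Write $R,p_i,\mu$ for the
functions of $x$ associated with $w$, and $\hR,\hp_i,\hmu$ for those associated
with $\hw$. Set $t:=\max_j|\hw_j-w_j|>0$. By \eqref{defR}, $|\hR-R|\le t$.

\smallskip

\textbf{Step 1: the displaced mass.} Since $R,\hR\ge w_0$, we have
$|\log\hR-\log R|\le t/w_0$, so each of $R^\alpha$ and $\hR^\alpha$ is at least
$e^{-\alpha t/w_0}$ times the other. Of the densities $\mu$ and $\hmu$, the one
with the smaller denominator in \eqref{defmu} is therefore everywhere at least
$e^{-\alpha t/w_0}$ times the other. Hence
\begin{equation}\label{moved}
\int_X(\mu-\hmu)_+=1-\int_X\min(\mu,\hmu)\le1-e^{-\alpha t/w_0}.
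\end{equation}

\textbf{Step 2: comparison at one firm.} Exchanging $w$ and $\hw$ if necessary,
we have $\hw_i=w_i+t$ for some $i$. As $\hR\le R+t$, \eqref{defR} gives
$\hp_i\ge p_i$. Using \eqref{slope}, then $0\le p_i\le1$ and \eqref{moved},
\[
\nu t\le L_i(w_i)-L_i(\hw_i)=\int_X(p_i\mu-\hp_i\hmu)
\le\int_X p_i\,(\mu-\hmu)\le1-e^{-\alpha t/w_0}.
\]
If $\alpha\le w_0\nu$, the last term is at most $1-e^{-\nu t}<\nu t$, a
contradiction. With Theorem \ref{thexist}, this proves the first assertion.

\smallskip

For the second, $\pi_i''=-1/(f_i''\circ L_i)$ is continuous and positive, so
\eqref{slope} holds with $\nu=\min_i\min_{[\uw,\ow]}\pi_i''$. The condition
$\theta\le\theta_0$ means $\alpha\le w_0\nu/N$, which implies
$\alpha\le w_0\nu$.
\end{proof}

Theorems 3.2 and 3.3 of \cite{ACPT} are now proved. Note that the last proof
applies unchanged if $[\uw,\ow]$ is replaced by any compact interval of
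$(0,+\infty)$ which contains all equilibrium wages.

\subsection{A regime which does not depend on the firms}\label{par-free}

We have just estimated the two factors of $p_i\mu$ separately. Estimating their
product gives a condition in which neither the production functions nor the
commuting costs appear.

\begin{thm}\label{thfree}
Under the assumptions of paragraph \ref{assum}, there is exactly one equilibrium
whenever $\alpha\sigma\le w_0$, that is, $\theta\le w_0/(w_0+\sigma)$.
\end{thm}

\begin{proof}
The function $h(r):=r^\alpha e^{-r/\sigma}$ is nonincreasing on $[w_0,+\infty)$,
because $(\log h)'(r)=\alpha/r-1/\sigma$. Let $w\ne\hw$ be two equilibria,
labelled so that $Z(\hw)\le Z(w)$; this amounts to ordering their utility
levels. We keep the notation $R,\hR,p_i,\hp_i$ and set $\hw_0:=w_0$. Let
$t:=\max_{0\le j\le N}(\hw_j-w_j)\ge0$, and let $i$ achieve this maximum, with
$i=0$ if $t=0$. Since $w_0\le\hR\le R+t$,
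\[
\hp_i\hR^\alpha=e^{(w_i+t-c_i)/\sigma}h(\hR)
\ge e^{(w_i+t-c_i)/\sigma}h(R+t)=p_i\,(R+t)^\alpha\ge p_iR^\alpha .
\]
Integrating and using $Z(\hw)\le Z(w)$, we obtain $S_i(\hw)\ge S_i(w)$. If
$t>0$, then $i\ge1$ and this contradicts $L_i(\hw_i)<L_i(w_i)$. If $t=0$, then
$\hw_j\le w_j$ for all $j$, with at least one strict inequality, so that
\[
S_0(\hw)=1-\sum_{j=1}^NL_j(\hw_j)<1-\sum_{j=1}^NL_j(w_j)=S_0(w),
\]
which is again a contradiction.
\end{proof}

In the first numerical test of \cite{ACPT}, $w_0=12$ and $\sigma=0.1$, so the
equilibrium is unique for all $\theta\le120/121$, which includes $\theta=0.99$.
Appendix A shows that, for $\ow$ given by \eqref{defow}, this regime contains
that of Theorem \ref{thuniq}. Appendix B shows that the bound
$w_0/(w_0+\sigma)$ cannot be raised without further assumptions.

\section{The teleworking model}\label{sec-tele}

In \cite[section 4]{ACPT}, firm $i$ offers an on-site job, with commuting cost
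$c_i$, and a remote job, with cost $0$. We define $R$, $p$, $\mu_w$ and $S$ as
in section \ref{sec-model}, with these $2N$ jobs in place of the $N$ firms; each
$w_i$ is now a pair of wages. The production function $\tf_i:\R_+^2\to\R_+$ is
continuous, strictly concave and increasing in each variable. It vanishes at the
origin, is $o(|l|)$ as $|l|\to+\infty$, and tends to $+\infty$ in each variable
when the other one is fixed and positive. For $v\in(0,+\infty)^2$, the profit
\[
\tpi_i(v):=\max_{l\in\R_+^2}\,\{\tf_i(l)-v\cdot l\}
\]
is then achieved at a single point $L_i(v)$, which is continuous in $v$. So
$\tpi_i$ is nonnegative, convex and $C^1$, with gradient $-L_i$. It is
nonincreasing in each wage, and tends to $+\infty$ when one wage tends to $0$
and the other is fixed. An equilibrium is a solution $w\in(0,+\infty)^{2N}$ of
$L(w)=S(w)$, where $L(w):=(L_1(w_1),\dots,L_N(w_N))$. Set
\[
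\ow:=2M+\sum_{i=1}^N\tpi_i(w_0,w_0)+\sigma\log(2N+1)+w_0,
\]
choose $\uw\in(0,\ow)$ such that $\tpi_i(\uw,\ow)\ge\ow$ and
$\tpi_i(\ow,\uw)\ge\ow$ for all $i$, and let $K:=[\uw,\ow]^{2N}$.

\begin{prop}\label{proptele}
Under the assumptions of this section, an equilibrium exists, and every
equilibrium belongs to $K$. It is unique if, for some $\nu>0$, one has
$\alpha\le w_0\nu/2$ and
\begin{equation}\label{strong}
(L(w)-L(\hw))\cdot(\hw-w)\ge\nu\,|\hw-w|^2\qquad\text{for all }w,\hw\in K .
\end{equation}
\end{prop}

\begin{proof}
By the choice of $\uw$, every $v\in(0,\ow)^2$ with $\tpi_i(v)<\ow$ lies in
$(\uw,\ow)^2$. This applies to $(w_0,w_0)$. It also applies to $w_i$ under the
assumption of Lemma \ref{bounds}, because the proof of that lemma now shows that
the sum of $\tpi_i(w_i)$ and either component of $w_i$ is less than $\ow$. The
lemma thus remains true, and the proof of Theorem \ref{thexist} is unchanged.

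Let $w\ne\hw$ be two equilibria, $\xi:=\hw-w$ and $t:=\|\xi\|_\infty$. The
convexity of $R(x,\cdot)$ gives $\xi\cdot\hp\ge\xi\cdot p$, and
$|\xi\cdot p|\le t$. Estimate \eqref{moved} holds with the same proof, so
\begin{align*}
\nu t^2\le\xi\cdot(S(w)-S(\hw))&\le\int_X(\xi\cdot p)(\mu-\hmu)\\
&\le t\int_X|\mu-\hmu|\le2t\,(1-e^{-\nu t/2})<\nu t^2,
\end{align*}
which is impossible.
\end{proof}

Condition \eqref{strong} holds when the Hessians of the $\tpi_i$ are at least
$\nu I$ on $[\uw,\ow]^2$. This is the property used in \cite[Appendix B]{ACPT},
where the bound on $\alpha$ is $w_0\nu/(2N)$. As before, $K$ may be replaced in
\eqref{strong} by any set which contains all equilibria.

\section*{Appendix}

Both parts concern the model of section \ref{sec-model}.

\subsection*{A. Comparison of the two regimes}

Assume \eqref{slope}, with $\ow$ given by \eqref{defow}, and set
$b:=\ow-w_0>0$. Since $L_1(s)\ge\nu(\ow-s)$ on $[w_0,\ow]$, we have
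$\pi_1(w_0)\ge\int_{w_0}^{\ow}L_1\ge\nu b^2/2$. Then \eqref{defow} gives
\[
b\ge\frac{\nu b^2}{2}+\sigma\log2\ge b\,\sqrt{2\nu\sigma\log2}.
\]
Thus $\nu\sigma\le1/(2\log2)<1$, and $\alpha\le w_0\nu$ implies
$\alpha\sigma\le w_0$.

\subsection*{B. Two equilibria when $\alpha\sigma>w_0$}

Fix $w_0$, $\sigma$ and $\alpha$ with $\alpha\sigma>w_0$. Take $N=1$ and
$X=[0,1]\cup[2,3]$, with $c_1=0$ on $[0,1]$ and $c_1=D$ on $[2,3]$, where $D$ is
a large constant. The function $r(s):=\sigma\log(e^{w_0/\sigma}+e^{s/\sigma})$
is an increasing bijection from $\R$ onto $(w_0,+\infty)$, so we can choose
$s_1<s_2$ with $r(s_2)\le\alpha\sigma$. The function $h$ from the proof of
Theorem \ref{thfree} is strictly increasing on $(0,\alpha\sigma]$, hence
$h(r(s_1))<h(r(s_2))$.

At the wage $D+s$, the revenue is $r(D+s)$ on $[0,1]$ and $r(s)$ on $[2,3]$. For
fixed $s$, as $D\to+\infty$, we have $r(D+s)\sim D$ and $h(r(D+s))\to0$, so
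\[
D^\alpha S_0(D+s)=D^\alpha e^{w_0/\sigma}\,
\frac{h(r(D+s))+h(r(s))}{r(D+s)^\alpha+r(s)^\alpha}
\longrightarrow e^{w_0/\sigma}h(r(s)).
\]
For large $D$, the wages $u_k:=D+s_k$ and the supplies
$l_k:=S_1(u_k)=1-S_0(u_k)$ therefore satisfy $0<u_1<u_2$ and $l_1>l_2>0$. We can
thus choose a smooth positive function $g$ on $(0,+\infty)$ with $g'<0$,
$g(l_1)=u_1$ and $g(l_2)=u_2$, which is a multiple of $l^{-1/2}$ near $0$ and
near $+\infty$. The production function $f_1(l):=\int_0^l g$ satisfies the
assumptions of paragraph \ref{assum}, and $f_1''<0$. Since
$L_1(u_k)=l_k=S_1(u_k)$, both $u_1$ and $u_2$ are equilibria.

\end{document}
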